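\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\dK}{d_{\mathrm K}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bxi}{\boldsymbol{\xi}}

\title{A short proof of finite-sample guarantees\\ for path-specific effect estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Studies of fairness in critical care often rest on small cohorts, so their estimators need guarantees at a fixed sample size. Zhang, Jung, Mahajan, Shanmugam and Joshi state such a guarantee for a cross-fitted estimator of a path-specific effect. It consists of an error decomposition, a deviation bound and a normal approximation. We give a proof in two short steps. The decomposition is a \textit{telescoping sum} under one auxiliary law. Both probabilistic bounds come from \textit{one application of Markov's inequality} to a vector of standardized fold errors, with no union bound. The only result we import is the Berry--Esseen inequality. The printed statement is false, as an example with two fair coins shows, so what we prove is its corrected form. The shorter argument also improves the deviation bound by the square root of the number of folds.
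\end{abstract}

\section{Introduction}

Pulse oximeters miss low blood oxygen more often in Black patients than in White patients~\citep{sjoding}. To measure how much of this error reaches ventilation decisions, Zhang et al.~\citep{zhang} estimate the effect of race along the path through oxygen measurements, in the presence of other mediators. Their main theoretical result, Theorem~2 (Finite-Sample Analysis), splits the error of a cross-fitted doubly robust estimator into a bias term and a sampling term. It then bounds the sampling term and compares it with a Gaussian.

Their proof, which follows Jung et al.~\citep{jung}, treats each regression and each fold separately. The bias requires a parametrization lemma, a helper identity at each of three stages, and two computations that cancel terms between stages. The sampling term requires one tail bound for the oracle average, one for each of the $L$ folds, and a division of the failure probability among them. Table~\ref{tab:proofs} sets this beside the closest general arguments.

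\begin{table}[h]
\centering\small
\caption{Structure of the proofs. The last column gives the growth in $L$ of the nuisance contribution to the sampling term when all folds have the same error.}
\label{tab:proofs}
\begin{tabular}{lp{4.7cm}p{4.7cm}c}
\toprule
\textbf{Study} & \textbf{Bias term} & \textbf{Sampling term} & \textbf{Growth}\\
\midrule
\citep{zhang} & Two auxiliary lemmas and two cancellations & $L+1$ tail bounds and a union bound & $L$\\
\citep{cns} & Expansion for one regression & Separate remainders in each fold and a union bound & $L$\\
\citep{cnss} & Recursive Riesz representers & Asymptotic analysis & --\\
\midrule
\textbf{This paper} & One telescoping sum & One Markov inequality & $\sqrt L$\\
\bottomrule
\end{tabular}
\end{table}

Neither the stages nor the folds need separate treatment. Our contributions are as follows.
\begin{enumerate}
\item We prove the whole theorem, in corrected form, in about a page (Appendices~\ref{app:lemma} and~\ref{app:theorem}), using no lemma of \citep{zhang} or \citep{jung}. The main step writes the sampling term as an \textit{inner product} with a random vector whose mean squared length is at most $2$, however the folds depend on one another.
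\item We show by example why the printed statement must be corrected (Section~\ref{sec:examples}).
\item As a complement that the main proof does not use, we remove the exceptional event from the normal approximation (Proposition~\ref{prop:linear}).
\end{enumerate}

\section{Preliminaries}

\textbf{Notation.} An observation is $(Z,X,W,V,Y)\sim P$, with covariates $Z$, exposure $X\in\{x_0,x_1\}$, mediators $W,V$ and outcome $Y$. We also write $P(\cdot)$ for densities, and we assume overlap: $0<P(x_1\mid Z,W,V)<1$ almost surely. The mean $\E_P$, variance $\mathbb V_P$ and $L_2$-norm $\|\cdot\|_P$ integrate over a fresh observation, with fitted functions held fixed. The average over a sample $\D$ is $\E_\D$. Plain $\E$ and $\Pr$ refer to the sample and to any independent random seed used in training. With $\Phi$ the standard normal distribution function, let
\[
\dK(U)\triangleq\sup_x|\Pr(U\le x)-\Phi(x)|.
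\]
This distance is unchanged if $\le$ is replaced by $<$.

\textbf{Berry--Esseen Inequality.} If $U_1,\dots,U_k$ are i.i.d.\ with mean $0$ and variance $1$, then
\begin{equation}\label{eq:be}
\dK\Big(\frac{U_1+\dots+U_k}{\sqrt k}\Big)\le \frac{C\,\E|U_1|^3}{\sqrt k}
\end{equation}
with $C=0.4748$~\citep{shev11}. One may also take $C=0.4690$~\citep{shev13}, which we use only for the last claim of Proposition~\ref{prop:linear}.

\subsection{Related work}

\textbf{Nested Regressions.} The estimand and its score are due to Miles et al.~\citep{miles}, and Zhou~\citep{zhou} treats any number of ordered mediators. Scores of this form, their product-form bias, and the use of reweighting and telescoping to study them come from work on longitudinal data~\citep{bang,luedtke,rotnitzky}. In particular, the identity in our Lemma~\ref{lem:dr} is known. It is an instance of the mixed bias lemma of Chernozhukov, Newey, Singh and Syrgkanis~\citep[Lemma~1]{cnss}. We derive it directly by referring all three weights to one law.

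\textbf{Finite-sample Bounds.} Conditioning on the training data to bound the variance in a fold is the standard cross-fitting argument~\citep{dml}. The result closest to Theorem~\ref{thm:main}, apart from \citep{jung,zhang}, is that of Chernozhukov, Newey and Singh~\citep{cns}, extended to longitudinal parameters by Singh~\citep{singh}. Our final step, which shifts the Berry--Esseen bound for the oracle average, is the one used in \citep{cns,jung,zhang}. Cauchy--Schwarz across folds is also a familiar device (see, e.g., \citep{velez}). Our simplification is to divide each fold error by its own random norm and to control all of these ratios and the oracle average on one event. Recently, Qiu~\citep{qiu} bounded the coverage error of Wald intervals in randomized trials, and Fava~\citep{fava} obtained normal approximations for nonregular problems under stability and locality conditions.

\section{Finite-sample analysis using one law and one event}

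Consider the law
\begin{equation}\label{eq:Q}
Q(z,w,v,y)\triangleq P(z)\,P(w\mid x_1,z)\,P(v\mid x_0,w,z)\,P(y\mid x_1,v,w,z).
\end{equation}
The target is $\psi_0\triangleq\E_Q[Y]$. In the causal diagrams of \citep{zhang} it equals $\E[Y_{x_1,V_{x_0,W_{x_1}}}]$, the nested term of their $V$-specific direct effect~\citep{miles}. The theorem concerns $\psi_0$ itself and needs no causal assumption.

\subsection{Estimating the nested term}

Write $H_1=Z$, $H_2=(Z,W)$, $H_3=(Z,W,V)$, $H_4=(Z,W,V,Y)$ and $(a_1,a_2,a_3)=(x_1,x_0,x_1)$. Thus $Q$ extends $H_i$ to $H_{i+1}$ as $P$ does in the arm $X=a_i$.

\begin{definition}[\textbf{Nuisances and Score}]
Let $\bmu=(\mu^1,\mu^2,\mu^3)$ and $\bpi=(\pi^1,\pi^2,\pi^3)$, where $\mu^i$ and $\pi^i$ are real functions of $(H_i,X)$. Put $\check\mu^i\triangleq\mu^i(H_i,a_i)$ for $i\le3$, $\check\mu^4\triangleq Y$, and
\[
\mu^i_*\triangleq\E_P[\check\mu^{i+1}\mid H_i,X],\qquad
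\varphi(\bmu,\bpi)\triangleq\check\mu^1+\sum_{i=1}^3\pi^i\{\check\mu^{i+1}-\mu^i\}.
\]
The true regressions $\bmu_0$ are obtained by setting $\mu^i=\mu^i_*$ for $i=3,2,1$ in turn. The true weights are
\[
\pi^1_0\triangleq\frac{\mathbf 1[X=x_1]}{P(x_1\mid Z)},\quad
\pi^2_0\triangleq\frac{P(W\mid x_1,Z)}{P(W\mid x_0,Z)}\frac{\mathbf 1[X=x_0]}{P(x_0\mid Z)},\quad
\pi^3_0\triangleq\frac{P(V\mid x_0,W,Z)}{P(V\mid x_1,W,Z)}\frac{\mathbf 1[X=x_1]}{P(x_1\mid Z)}.
\]
\end{definition}

We call $(\bmu,\bpi)$ \textit{admissible} if the functions $\check\mu^i$, $\pi^i\{\check\mu^{i+1}-\mu^i\}$ and $\pi^i_0\{\check\mu^{i+1}-\mu^i\}$ are all $P$-integrable. This ensures that the expectations below exist. It holds, for example, if $Y$ is integrable and $\bmu,\bpi,\bpi_0$ are bounded.

\begin{lemma}[\textbf{Exact Bias}]\label{lem:dr}
For every admissible pair,
\[
\E_P[\varphi(\bmu,\bpi)]-\psi_0=\sum_{i=1}^3\E_P\big[\{\mu^i-\mu^i_*\}\{\pi^i_0-\pi^i\}\big].
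\]
\end{lemma}

In particular, $\varphi_0\triangleq\varphi(\bmu_0,\bpi_0)$ has mean $\psi_0$.

\begin{definition}[\textbf{Cross-fitted Estimator} \citep{zhang}]
Split an i.i.d.\ sample $\D$ of size $n$, independently of its values, into $L\ge2$ folds $\D_\ell$ of size $n/L$. Fit $(\hat\bmu_\ell,\hat\bpi_\ell)$ on $\D\setminus\D_\ell$, and set $\hat\varphi_\ell\triangleq\varphi(\hat\bmu_\ell,\hat\bpi_\ell)$ and $\hat\psi\triangleq\frac1L\sum_\ell\E_{\D_\ell}[\hat\varphi_\ell]$.
\end{definition}

We write $\hat\mu^i_{\ell*}$ for the function $\mu^i_*$ formed from $\hat\bmu_\ell$, and we treat the split as fixed.

\begin{theorem}[\textbf{Finite-Sample Guarantee}]\label{thm:main}
Suppose that, almost surely, the true and fitted pairs are admissible and $\varphi_0,\hat\varphi_\ell\in L_2(P)$. Let $\rho_0^2\triangleq\mathbb V_P[\varphi_0]$, $\kappa_0^3\triangleq\E_P|\varphi_0-\psi_0|^3$, and
\[
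R_1\triangleq\frac1L\sum_{\ell=1}^L(\E_{\D_\ell}-\E_P)[\hat\varphi_\ell],\qquad
\delta^2\triangleq\sum_{\ell=1}^L\|\hat\varphi_\ell-\varphi_0\|_P^2 .
\]
Then
\begin{equation}\label{eq:decomp}
\hat\psi-\psi_0=R_1+\frac1L\sum_{\ell=1}^L\sum_{i=1}^3\E_P\big[\{\hat\mu^i_\ell-\hat\mu^i_{\ell*}\}\{\pi^i_0-\hat\pi^i_\ell\}\big].
\end{equation}
For each $\epsilon\in(0,1)$ there is an event $\mathcal E$ of probability greater than $1-\epsilon$ on which
\begin{equation}\label{eq:dev}
|R_1|\le\sqrt{\frac2\epsilon}\,\sqrt{\frac{\rho_0^2+\delta^2}{n}} .
\end{equation}
If also $\rho_0>0$ and $\kappa_0<\infty$, then for every constant $d\ge0$ the statistic $T\triangleq\sqrt nR_1/\rho_0$ agrees on $\mathcal E\cap\{\delta\le d\}$ with a random variable $\tilde T$ such that
\begin{equation}\label{eq:normal}
\dK(\tilde T)\le\frac1{\sqrt{2\pi}}\sqrt{\frac{2d^2}{\epsilon\rho_0^2}}+\frac{0.4748\,\kappa_0^3}{\rho_0^3\sqrt n}.
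\end{equation}
Hence $\dK(T)$ is at most the right side of Eq.~\eqref{eq:normal} plus $\epsilon+\Pr(\delta>d)$.
\end{theorem}

The appeal to Eq.~\eqref{eq:be}, which \citep{zhang} also makes, is unavoidable. Take $W,V$ constant, $X$ an independent coin, $Y=Z$ and exact nuisances. Then $\varphi_0=Z$ and $\delta=0$, and the theorem with $d=0$ and $\epsilon\to0$ is Eq.~\eqref{eq:be} itself.

\begin{corollary}[\textbf{Large Samples}]\label{cor}
Under the first hypothesis of Theorem~\ref{thm:main},
\[
|\hat\psi-\psi_0-R_1|\le\frac1L\sum_{\ell,i}\|\hat\mu^i_\ell-\hat\mu^i_{\ell*}\|_P\,\|\hat\pi^i_\ell-\pi^i_0\|_P .
\]
If $P$ is fixed and $\delta\to0$ in probability, then $\sqrt nR_1$ converges in law to $N(0,\rho_0^2)$.
\end{corollary}

\subsection{Comparison with the printed statement}\label{sec:compare}

In our notation, the deviation bound and the normal approximation bound printed in \citep{zhang} are
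\begin{equation}\label{eq:printed}
\sqrt{\frac2\epsilon}\Big(\sqrt{\frac{L\rho_0^2}{n}}+\sqrt{\frac{L\delta^2}{n}}\Big)
\qquad\text{and}\qquad
\frac1{\sqrt{2\pi}}\sqrt{\frac{L\delta^2}{\epsilon n}}+\frac{0.4748\,\kappa_0^3}{\rho_0^3\sqrt n}.
\end{equation}
We adopt two conventions in reading that statement. Positivity of a weight means positivity on its own arm, since each true weight vanishes on the other arm. The third moment, printed without centering, is centered, as its use in Eq.~\eqref{eq:be} requires. We then make three corrections.
\begin{enumerate}
\item \textbf{Centering.} The printed theorem has $\E_P[\varphi_0]$ in place of $\E_P[\hat\varphi_\ell]$ in $R_1$, and $\mu^i_0$ in place of $\hat\mu^i_{\ell*}$ in Eq.~\eqref{eq:decomp}. Our versions are the ones that occur inside the proofs of \citep{zhang}.
\item \textbf{Scale.} The printed normal approximation multiplies $R_1$ by $\sqrt L/(\sqrt n\rho_0)$ and leaves the first term of the bound in the units of $R_1$. The factor for both should be $\sqrt n/\rho_0$.
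\item \textbf{Exceptional event.} The distance $\dK(T)$ is not random, whereas $\delta$ is. We use a constant bound $d$ on $\delta$, and attach the probability $1-\epsilon$ to the event on which the comparison with the oracle average holds.
\end{enumerate}
Apart from these corrections nothing is lost. Eq.~\eqref{eq:dev} is two-sided, keeps the random $\delta$, and is smaller than the first bound in Eq.~\eqref{eq:printed} by a factor of at least $\sqrt L$. Eq.~\eqref{eq:normal} is the corrected second bound with $L$ lowered to $2$.

One may also ask for the rescaled bound for $T$ itself, with no additive $\epsilon$. A separate short argument gives this in terms of the mean squared error.

\begin{proposition}[\textbf{No Exceptional Event}]\label{prop:linear}
Under all the hypotheses of Theorem~\ref{thm:main}, let $\bar\delta^2\triangleq\E[\delta^2]$. For every $\epsilon\in(0,1)$,
\[
\dK(T)\le(1+5\epsilon)\left(\frac1{\sqrt{2\pi}}\sqrt{\frac{L\bar\delta^2}{\epsilon\rho_0^2}}+\frac{0.4748\,\kappa_0^3}{\rho_0^3\sqrt n}\right).
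\]
The factor $1+5\epsilon$ can be omitted when $\epsilon\le\sqrt L/600$.
\end{proposition}

For fixed $P$ and $L$ this gives $\dK(T)=O(\bar\delta+n^{-1/2})$. Optimizing an additive $\epsilon$ gives only the power $\bar\delta^{2/3}$, which also appears in \citep[Theorem~1]{qiu} for a studentized statistic.

\section{Counterexamples}\label{sec:examples}

One synthetic model accounts for all three corrections. Let $Z,W,V$ be constant, let $I=\mathbf 1[X=x_1]$ be a fair coin, and let $Y=\pm1$ be an independent fair sign. Then
\[
\psi_0=0,\quad \bmu_0=(0,0,0),\quad \bpi_0=(2I,\,2(1-I),\,2I),\quad \varphi_0=2IY,\quad \rho_0^2=2 .
\]
On every fold, let the learner return $\hat\bmu_\ell=(0,0,c)$ and $\hat\bpi_\ell=(\pi^1_0,b\pi^2_0,\pi^3_0)$. This gives
\[
\hat\varphi_\ell=2I(Y-c)+2bc(1-I),\qquad \E_P[\hat\varphi_\ell]=(b-1)c .
\]
We fix $L$ and let $n\to\infty$.

\textbf{Centering.} Take $b=2$ and $c=1$. All three printed products $\{\hat\mu^i_\ell-\mu^i_0\}\{\pi^i_0-\hat\pi^i_\ell\}$ vanish. With our $R_1$ we have $\hat\psi-\psi_0-R_1=1$, so the printed decomposition fails. The printed $R_1$ equals $\hat\psi-\psi_0$ and tends to $1$ in probability, so it violates the first bound in Eq.~\eqref{eq:printed}, which is $O(n^{-1/2})$. The statement therefore fails with either definition of $R_1$.

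\textbf{Scale.} Take $b=1$, so that the two definitions agree. Then $\delta^2=4Lc^2$, and the second bound in Eq.~\eqref{eq:printed} tends to $0$ for every $c$. But $\sqrt nR_1/\rho_0$ converges in law to $N(0,1+2c^2)$. No normalizing factor depending only on $n,L,\rho_0$ gives a standard normal limit for both $c=0$ and $c=2$.

\textbf{Exceptional event.} Keep $b=1$, and let an independent seed, shared by the folds, choose $c=2$ with probability $p\in(0,1)$ and $c=0$ otherwise. Then
\[
\Pr(T\le x)\to(1-p)\Phi(x)+p\,\Phi(x/3),
\]
so $\dK(T)$ stays away from $0$. Yet $\delta=0$ with probability $1-p$. Whatever the factor $M=M(n,L,\epsilon)$, a bound $\dK(T)\le M\delta+O(n^{-1/2})$ thus holds with probability at most $p$ for large $n$, and $p$ may be arbitrarily small. Rescaling alone does not repair the statement.

\section{Discussion}

The guarantee rests on two facts. The three weights carry $P$ to marginals of the same law $Q$, so the score telescopes. The standardized fold errors have a small total second moment, and second moments add regardless of dependence. The second fact does not involve the form of $\varphi$, so Eqs.~\eqref{eq:dev} and~\eqref{eq:normal} and Proposition~\ref{prop:linear} hold for any cross-fitted average with the stated moments.

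\textbf{Limitations.} Theorem~\ref{thm:main} differs from the printed statement as listed in Section~\ref{sec:compare}. We do not claim the constant $0.4748$ for an uncentered third moment, and we do not know whether the factor $1+5\epsilon$ in Proposition~\ref{prop:linear} can be omitted for every $\epsilon$. The self-normalized estimator of \citep{zhang} lies outside their theorem and ours, because its normalizing constants use the held-out data.

\textbf{Broader Impact.} The corrected bias matters when one checks rate conditions. In Eq.~\eqref{eq:decomp}, the error in the $i$th weight multiplies the errors of both regressions $i$ and $i+1$, as \citep{cnss} also stresses. Accuracy of one nuisance at each stage, measured against $\mu^i_0$ or $\pi^i_0$, is not enough. We make no claim about the empirical findings of \citep{zhang}.

\appendix

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:dr}}\label{app:lemma}

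Cancelling common factors in Eq.~\eqref{eq:Q} shows that the three weights are given by one formula,
\[
\pi^i_0=\mathbf 1[X=a_i]\,\frac{Q(H_i)}{P(H_i,a_i)} .
\]
Since $P(h_{i+1}\mid h_i,a_i)=Q(h_{i+1}\mid h_i)$, it follows that $\E_P[\pi^i_0\,f(H_{i+1},X)]=\E_Q[f(H_{i+1},a_i)]$ whenever $\pi^i_0f$ is $P$-integrable. Also, $Z$ has the same law under $P$ and $Q$. So for any $\bmu$ in an admissible pair, the score with the true weights telescopes:
\[
\E_P[\varphi(\bmu,\bpi_0)]=\E_Q\Big[\check\mu^1+\sum_{i=1}^3\{\check\mu^{i+1}-\check\mu^i\}\Big]=\E_Q[Y]=\psi_0 .
\]
Subtracting this from $\E_P[\varphi(\bmu,\bpi)]$ leaves $\sum_i\E_P[\{\pi^i-\pi^i_0\}\{\check\mu^{i+1}-\mu^i\}]$. Conditioning the $i$th term on $(H_i,X)$ replaces $\check\mu^{i+1}$ by $\mu^i_*$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:theorem}

By definition, $\hat\psi-R_1=\frac1L\sum_\ell\E_P[\hat\varphi_\ell]$. Lemma~\ref{lem:dr} therefore gives Eq.~\eqref{eq:decomp}.

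Let $\delta_\ell\triangleq\|\hat\varphi_\ell-\varphi_0\|_P$, and define $\bxi=(\xi_0,\xi_1,\dots,\xi_L)$ by
\[
\xi_0\triangleq\frac{\sqrt n}{\rho_0}(\E_\D-\E_P)[\varphi_0],\qquad
\xi_\ell\triangleq\frac{\sqrt n}{L\delta_\ell}(\E_{\D_\ell}-\E_P)[\hat\varphi_\ell-\varphi_0].
\]
If a denominator is zero, its numerator is zero almost surely, and we set that coordinate to $0$. After discarding a null set,
\begin{equation}\label{eq:inner}
\sqrt n\,R_1=\rho_0\xi_0+\sum_{\ell=1}^L\delta_\ell\,\xi_\ell .
\end{equation}
Given the seed and $\D\setminus\D_\ell$, both $\hat\varphi_\ell$ and $\delta_\ell$ are fixed, and $\D_\ell$ consists of $n/L$ independent draws from $P$. Hence $\E[\xi_\ell^2]\le(n/L^2)(L/n)=1/L$. Together with $\E[\xi_0^2]\le1$, this gives $\E|\bxi|^2\le2$ for the Euclidean length $|\bxi|$. By Markov's inequality, the event
\[
\mathcal E\triangleq\{|\bxi|^2\le2/\epsilon\}
\]
has probability greater than $1-\epsilon$. (The inequality is strict because $|\bxi|^2$ strictly exceeds $2/\epsilon$ off $\mathcal E$.) On $\mathcal E$, Cauchy--Schwarz applied to Eq.~\eqref{eq:inner} is Eq.~\eqref{eq:dev}.

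Applied to the last $L$ terms only, it gives $|T-\xi_0|\le t\triangleq d\sqrt{2/\epsilon}/\rho_0$ on $\mathcal E\cap\{\delta\le d\}$. Let $\tilde T=T$ on this event and $\tilde T=\xi_0$ elsewhere. Then
\[
\Pr(\xi_0\le x-t)\le\Pr(\tilde T\le x)\le\Pr(\xi_0\le x+t).
\]
Apply Eq.~\eqref{eq:be} to $\xi_0$ and use $|\Phi(x\pm t)-\Phi(x)|\le t/\sqrt{2\pi}$ to obtain Eq.~\eqref{eq:normal}. The last claim follows from $\Pr(T\ne\tilde T)\le\epsilon+\Pr(\delta>d)$. \qed

\subsection{Proof of Corollary~\ref{cor}}

The first claim is Cauchy--Schwarz in Eq.~\eqref{eq:decomp}. By Eq.~\eqref{eq:inner}, $|\sqrt nR_1-\rho_0\xi_0|\le\delta|\bxi|$, which tends to $0$ in probability because $\E|\bxi|^2\le2$. The central limit theorem for $\rho_0\xi_0$ gives the second claim. \qed

\section{Removing the exceptional event}

We prove Proposition~\ref{prop:linear}. The remainder $T-\xi_0$ affects the event $\{T\le x\}$ only when it is at least as large as $|\xi_0-x|$ in absolute value. This is the starting point of the concentration approach of Chen and Shao~\citep{chenshao}. Here the independence needed to use it comes from halving each fold.

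We may assume $0<\bar\delta<\infty$, since otherwise either $T=\xi_0$ almost surely or the bound is infinite. Let $\beta\triangleq C\kappa_0^3/(\rho_0^3\sqrt n)$, with either value of $C$ in Eq.~\eqref{eq:be}. Fix $t>0$, and put $B\triangleq T-\xi_0$ and $g(u)\triangleq u^{-2}\mathbf 1[u>t]$. If $T\le x$ and $\xi_0>x+t$, then $B^2g(\xi_0-x)\ge1$. Therefore
\begin{equation}\label{eq:local}
\Pr(T\le x)\le\Phi(x)+\frac t{\sqrt{2\pi}}+\beta+\E[B^2g(\xi_0-x)].
\end{equation}

Cut each fold into two halves whose sizes differ by at most one. For a half $J$ of $\D_\ell$, let
\[
B_J\triangleq\frac1{\rho_0\sqrt n}\sum_{O\in J}\big\{(\hat\varphi_\ell-\varphi_0)(O)-\E_P[\hat\varphi_\ell-\varphi_0]\big\}.
\]
Then $B=\sum_JB_J$, so $B^2\le2L\sum_JB_J^2$. Conditioning as in Appendix~\ref{app:theorem} gives $\sum_J\E[B_J^2]\le\bar\delta^2/(L\rho_0^2)$.

Let $J'$ be the other half of the same fold, and let $\mathcal F_J$ be generated by the seed and all observations outside $J'$. The variable $B_J$ is $\mathcal F_J$-measurable, because it uses $J'$ neither for training nor for evaluation. For every fixed interval $A$ of length $u$,
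\[
\Pr(\xi_0\in A\mid\mathcal F_J)\le\sqrt{3L}\,\Big(\frac u{\sqrt{2\pi}}+2\beta\Big).
\]
Indeed, if $n\ge2L$, then Eq.~\eqref{eq:be} for the summands of $\xi_0$ in $J'$ gives this bound with $\sqrt{n/|J'|}$ in place of $\sqrt{3L}$, and $|J'|\ge n/(3L)$. If $n=L$, the right side exceeds $1$ because $\kappa_0\ge\rho_0$.

The sets $\{g>s\}$ are intervals, they are empty for $s\ge t^{-2}$, and their lengths integrate over $s>0$ to $\int g=1/t$. Hence
\[
\E[g(\xi_0-x)\mid\mathcal F_J]\le\frac{\sqrt{3L}}{t^2}\Big(\frac t{\sqrt{2\pi}}+2\beta\Big).
\]
Multiply by $2LB_J^2$, take expectations, sum over $J$, and insert the result in Eq.~\eqref{eq:local}. The same argument for $-T$ and $-\xi_0$ gives the matching lower bound. Thus
\[
\dK(T)\le(1+\eta)\frac t{\sqrt{2\pi}}+(1+2\eta)\beta,\qquad
\eta\triangleq\frac{\sqrt{12L}\,\bar\delta^2}{\rho_0^2t^2}.
\]

Let $\tau\triangleq\sqrt{L\bar\delta^2/(\epsilon\rho_0^2)}$. With $t=\tau$ and $C=0.4748$, we have $2\eta=2\epsilon\sqrt{12/L}\le5\epsilon$, which proves the first claim. If $\epsilon\le\sqrt L/600$, take $t=0.99\,\tau$ and $C=0.4690$. Then $\eta<0.006$, and the second claim follows from $0.99\cdot1.006<1$ and $0.4690\cdot1.012<0.4748$. \qed

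\end{document}
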